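\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Single-Loop Log-Regularized Lagrangian Method for Nonconvex--Concave Minimax Problems with Coupled Constraints: Optimal Complexity without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

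\begin{abstract}
For smooth nonconvex--concave minimax problems with nonlinear coupled constraints, the ALDER method of Zhang, Zhang, Xu and Dai reaches an $\eps$-KKT point in $\cO(\eps^{-4})$ first-order evaluations, and in $\cO(\eps^{-7/2})$ under strong concavity. It requires an extended Mangasarian--Fromovitz condition. We remove this condition and determine the deterministic complexity of the same task. If the inner problem is H\"older calm of order $\theta\in(0,1]$, the complexity is $\Theta(\eps^{-1-3/(2\theta)})$ under concavity and $\Theta(\eps^{-1/2-3/(2\theta)})$ under strong concavity. ALDER's condition implies $\theta=1$, and its exponents are improved for every $\theta>1/2$. If the inner problem is merely feasible, the worst-case complexity is $\exp(\Theta(1/\eps))$, although each instance with subanalytic data needs only polynomially many evaluations. With a one-sided complementarity test, feasibility alone gives $\Theta(\eps^{-4})$ and $\Theta(\eps^{-7/2})$. One single-loop method attains all the upper bounds. The lower bounds hold with one constraint that is affine in the inner variable.
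\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\X}\ \phi(x),\qquad
\phi(x):=\max_{y\in\Y,\ c(x,y)\le0}f(x,y).\tag{P}
\end{equation}
The sets $\X\subset\mathbb R^n$ and $\Y\subset\mathbb R^m$ are compact and convex, and $f$ and $c=(c_1,\dots,c_p)$ are smooth. In the variable $y$, the objective is concave and the constraints are convex. No convexity in $x$ is assumed.

Without the constraint $c\le0$, the first-order complexity is known. Pan, Zheng and Li \cite{PZL} proved that game stationarity costs $\Theta(\eps^{-5/2})$ evaluations for deterministic methods. Zhang, Xu and So \cite{ZXS} attain this rate, and $\cO(\eps^{-2})$ under strong concavity, in a single loop.

Tsaknakis, Hong and Zhang \cite{THZ} treated linear coupled constraints by duality. For nonlinear constraints, Lu and Mei obtained $\eps$-KKT points in $\cO(\eps^{-4}\log(1/\eps))$ evaluations under a uniform Slater condition \cite{LM1}, and in $\cO(\eps^{-7/2}\log(1/\eps))$ with strong concavity \cite{LM2}. Penalty approaches appear in \cite{HTWX,CZZZ}. The closest work is that of Zhang, Zhang, Xu and Dai \cite{ALDER}. Their single-loop method ALDER removes both logarithms, given a feasible starting point and an extended Mangasarian--Fromovitz constraint qualification (EMFCQ).

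The analyses in \cite{LM1,LM2,ALDER} use the constraint qualification to keep multipliers bounded. Simple instances violate it. Take $f=y$, $c=y^2-x^2$, $\X=[-1,1]$ and $\Y=[-2,2]$. At a KKT point we would have $2\lambda y=1$, hence $x=0$, hence $y=0$, which is absurd. The multipliers of $\eps$-KKT points therefore diverge as $\eps\downarrow0$. The cause is natural in a minimax model: the minimizing player gains by shrinking the opponent's feasible set. Table~\ref{tab} shows what such degeneracy costs.

\begin{table}[!ht]
\centering\small
\caption{First-order evaluations for \eqref{P}. Each $\Theta$ entry includes a lower bound for all deterministic methods. The exponent in $\operatorname{poly}$ depends on the instance.}\label{tab}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\hline
Method&Inner problem&Criterion&Strongly concave&Concave\\\hline
FAL \cite{LM1,LM2}&Slater&$\eps$-KKT&$\cO(\eps^{-7/2}\log\frac1\eps)$&$\cO(\eps^{-4}\log\frac1\eps)$\\
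ALDER \cite{ALDER}&EMFCQ&$\eps$-KKT&$\cO(\eps^{-7/2})$&$\cO(\eps^{-4})$\\\hline
This paper&EMFCQ&$\eps$-KKT&$\cO(\eps^{-2})$&$\cO(\eps^{-5/2})$\\
&calm of order $\theta$&$\eps$-KKT&$\Theta(\eps^{-1/2-3/(2\theta)})$&$\Theta(\eps^{-1-3/(2\theta)})$\\
&feasible, subanalytic&$\eps$-KKT&$\operatorname{poly}(1/\eps)$&$\operatorname{poly}(1/\eps)$\\
&feasible&$\eps$-KKT&$\exp(\Theta(1/\eps))$&$\exp(\Theta(1/\eps))$\\
&feasible&one-sided&$\Theta(\eps^{-7/2})$&$\Theta(\eps^{-4})$\\\hline
\end{tabular}
\end{table}

\textbf{Contributions.}
We keep the oracle, the smoothness assumptions and the $\eps$-KKT criterion of \cite{ALDER}.
\begin{itemize}
\item We give a single-loop log-regularized Lagrangian method (LRL) that finds an $\eps$-KKT point whenever \eqref{P} has a finite value. It needs neither a constraint qualification nor a feasible start.
\item We prove the upper bounds of Table~\ref{tab} (Theorem~\ref{thm:upper}). The case $\theta=1$, which contains EMFCQ, is the easy one: a fixed ball of multipliers suffices, and the exponents are those of the uncoupled problem. In the other cases the multipliers may diverge. For example, ALDER's rates hold for all strongly convex constraints, with no Slater point.
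\item We prove matching lower bounds for every $\theta\in(0,1]$ and for merely feasible problems (Theorem~\ref{thm:lower}). Thus, without a constraint qualification, controlling $\lambda_ic_i$ on the violated constraints turns a polynomial task into an exponential one.
\end{itemize}

\textbf{Organization.}
The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:analysis}. The lower bounds occupy Section~\ref{sec:lower}, and Section~\ref{sec:end} discusses their scope.

\textbf{Notation.}
Norms are Euclidean, and $[\cdot]_+$ is the componentwise positive part. For a closed convex set $\mathcal C$, the projection is $\mathcal P_{\mathcal C}$ and the normal cone is $N_{\mathcal C}$. The Jacobian of $c$ is $Jc=[J_xc\ J_yc]$. One \emph{evaluation} returns $f,c,\nabla f,Jc$ at a point of $\X\times\Y$. As in \cite{ALDER}, projections are not counted.

\section{A Log-Regularized Lagrangian Method}\label{sec:method}
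Fix a radius $R\ge1$ and write the multiplier as $\lambda=R\zeta$, where
\[
\zeta\in\mathcal Z:=\{\zeta\in\mathbb R^p_+:\|\zeta\|\le1\}.
\]
As in \cite{THZ,LM1}, the multiplier belongs to the minimizing player, so we put $w=(x,\zeta)\in\W:=\X\times\mathcal Z$. Let $D\ge1$ bound the diameter of $\Y$. For $\eta>0$ and $y_0\in\Y$, define
\begin{equation}\label{eq:F}
F(w,y):=f(x,y)-R\ip{\zeta}{c(x,y)}+\frac\eta2\log(1+R\|\zeta\|^2)-\frac{\eta}{2D}\|y-y_0\|^2 .
\end{equation}
The logarithm has two useful properties. It perturbs complementarity by at most $\eta$, however large $\lambda$ is. Its value on the sphere $\|\zeta\|=1$ nevertheless tends to infinity with $R$, so for large $R$ a descent method cannot stop there.

Algorithm~\ref{alg} seeks a stationary point of $F$ while controlling its value. It combines the moving center of smoothed gradient descent--ascent \cite{ZXSL}, dual perturbation \cite{LNPZ}, and Nesterov's acceleration \cite{Nes} in $y$. The initial phase with a frozen center follows \cite{ZXS}. A related dual acceleration is used for composite problems in \cite{LDHC}. The rate of this iteration on uncoupled problems is known from \cite{ZXS,PZL}. We give a short direct analysis because we also need a bound on $F$ at the output.

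\begin{algorithm}[!ht]
\caption{LRL: Log-Regularized Lagrangian Method}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Take any $(x_0,y_0)\in\X\times\Y$, a radius $R\ge1$, and the parameters \eqref{eq:par}. Set $w_0=z_0=(x_0,0)$ and $v_0=y_0$.
\For{$t=0,\dots,T_0+T_1-1$}
\State \textit{Descent in $x$ and in the multiplier:}
\State $\bar y_t=(y_t+\alpha v_t)/(1+\alpha)$,\quad $w_{t+1}=\mathcal P_{\W}\bigl(z_t-\frac1{8L}\nabla_wF(w_t,\bar y_t)\bigr)$.
\State \textit{Accelerated ascent, with $g_t=\nabla_yF(w_{t+1},\bar y_t)$:}
\State $y_{t+1}=\mathcal P_{\Y}\bigl(\bar y_t+\frac1{2L}g_t\bigr)$,\quad $v_{t+1}=\mathcal P_{\Y}\bigl((1-\alpha)v_t+\alpha\bar y_t+\frac\alpha\mu g_t\bigr)$.
\State \textit{Center update, with $\beta_t=0$ for $t<T_0$ and $\beta_t=\beta$ otherwise:}
\State $z_{t+1}=z_t+\beta_t(w_{t+1}-z_t)$.
\EndFor
\State \textbf{Output:} Let $j$ minimize $S_t:=\|w_{t+1}-z_t\|^2+\|w_{t+1}-w_t\|^2+\|y_{t+1}-\bar y_t\|^2$ over $t\ge T_0$. Return $(x_{j+1},y_{j+1},R\zeta_{j+1})$.
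\end{algorithmic}
\end{algorithm}

Each iteration makes two evaluations. The projection onto $\W$ also supplies a normal vector and a computable scalar,
\begin{equation}\label{eq:tau}
n=(n^x,n^\zeta):=8L(z_j-w_{j+1})-\nabla_wF(w_j,\bar y_j)\in N_{\W}(w_{j+1}),
\qquad \tau:=\ip{n^\zeta}{\zeta_{j+1}}.
\end{equation}
The number $\tau$ measures how strongly the bound $\|\lambda\|\le R$ acts at the output.

\section{Complexity Analysis}\label{sec:analysis}
The following hypotheses are in force throughout this section.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $\X$ and $\Y$ are nonempty, compact and convex, and $\operatorname{diam}\Y\le D$ with $D\ge1$.
\item $f$ is $C^1$ near $\X\times\Y$. On that set, $\nabla f$ is $L_f$-Lipschitz and the extreme values satisfy $f_{\max}-f_{\min}\le\Delta$. Each $f(x,\cdot)$ is $\sigma$-strongly concave, where $\sigma\in[0,L_f]$ and $\sigma=0$ means concave.
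\item $c$ is $C^1$ near $\X\times\Y$. On that set, $\|c\|\le C_c$, $\|Jc\|\le J_c$, and $Jc$ is $L_{Jc}$-Lipschitz. Each $c_i(x,\cdot)$ is convex.
\item $\Y(x):=\{y\in\Y:c(x,y)\le0\}$ is nonempty for every $x\in\X$.
\end{enumerate}
\end{assumption}

Conditions (A1)--(A3) are those of \cite{ALDER}. Condition (A4) replaces EMFCQ and says only that the value of \eqref{P} is not $-\infty$. We grade degeneracy by a H\"older version of the classical notion of calmness \cite{Burke}.

\begin{definition}[Calmness]
Let $\kappa>0$ and $\theta\in(0,1]$. Problem \eqref{P} is $(\kappa,\theta)$-calm if
\[
f(x,y)\le\phi(x)+\kappa\|[c(x,y)]_+\|^\theta\qquad\text{on }\X\times\Y .
\]
\end{definition}

\begin{definition}[$\eps$-KKT]
For $(x,y,\lambda)\in\X\times\Y\times\mathbb R^p_+$, with all functions evaluated at $(x,y)$, let
\begin{gather*}
\cR_x:=\dist\bigl(0,\nabla_xf-J_xc^\top\lambda+N_\X(x)\bigr),\qquad
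\cR_y:=\dist\bigl(0,-\nabla_yf+J_yc^\top\lambda+N_\Y(y)\bigr),\\
\cR_c:=\|[c]_+\|,\qquad \cR_{\rm comp}:=\sum_i|\lambda_ic_i|,\qquad
\cR^-_{\rm comp}:=\sum_i\lambda_i[-c_i]_+ .
\end{gather*}
The triple is an $\eps$-KKT point if $\cR_x,\cR_y,\cR_c,\cR_{\rm comp}\le\eps$. It is a one-sided $\eps$-KKT point if $\cR_x,\cR_y,\cR_c,\cR^-_{\rm comp}\le\eps$.
\end{definition}

The first criterion is exactly that of \cite{ALDER}. The two criteria parallel the complementary and the ordinary approximate KKT conditions of nonlinear programming \cite{AMS}.

\subsection{Auxiliary Results and KKT Guarantee}
We begin with sufficient conditions for calmness. The EMFCQ of \cite{ALDER} asks for $\delta,Z>0$ such that each $(x,y)\in\X\times\Y$ admits a vector $d$ with $\|d\|\le Z$, with $\ip{d}{e}\le0$ for all $e\in N_\Y(y)$, and with $\ip{\nabla_yc_i(x,y)}{d}\le-\delta$ whenever $c_i(x,y)>0$. Put $G_y:=\max_{\X\times\Y}\|\nabla_yf\|$.

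\begin{lemma}\label{lem:calm}
\textup{(a)} EMFCQ implies \textup{(A4)} and calmness with $\theta=1$.
\textup{(b)} An error bound $\dist(y,\Y(x))\le\kappa'\|[c(x,y)]_+\|^\theta$ on $\X\times\Y$ implies calmness of order $\theta$.
\textup{(c)} If all $c_i(x,\cdot)$ are $m_c$-strongly convex with $m_c>0$, then \textup{(A4)} implies calmness with $\theta=1/2$.
\end{lemma}

\begin{proof}
(a) Take $\kappa>G_yZ/\delta$ and let $y$ maximize $f(x,\cdot)-\kappa\|[c(x,\cdot)]_+\|$ on $\Y$. If $y$ were infeasible, this function would be differentiable at $y$ with gradient in $N_\Y(y)$. Its derivative along $d$ would then be nonpositive, yet at least $-G_yZ+\kappa\delta>0$. So $y$ is feasible and the maximum equals $\phi(x)$.

(b) The function $f(x,\cdot)$ is $G_y$-Lipschitz.

(c) Let $y\in\Y$ be infeasible, $y'=\mathcal P_{\Y(x)}(y)$, and $h=\max_ic_i(x,\cdot)$. For $s\in(0,1)$,
\[
0<h(y'+s(y-y'))\le s\,h(y)-\tfrac{m_c}2s(1-s)\|y-y'\|^2 .
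\]
Divide by $s$, let $s\downarrow0$, and apply (b).
\end{proof}

For $\eps\in(0,1]$ and $R\ge1$, the parameters of the method are
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\eps}{12D},\quad \mu=\sigma+\frac\eta D,\quad L=L_f+R(L_{Jc}+J_c+2),\quad
\alpha=\frac12\sqrt{\frac\mu L},\quad\beta=\frac\alpha{32},\\
T_0=\bigl\lceil\alpha^{-1}\log(\Delta+RC_c+LD^2)\bigr\rceil,\qquad
T_1=\Bigl\lceil\frac{41L(\Delta+2)}{\beta\eta^2}\Bigr\rceil .
\end{gathered}
\end{equation}
On $\W\times\Y$, the gradients of the four terms in \eqref{eq:F} have Lipschitz constants $L_f$, $R(L_{Jc}+J_c)$, $\eta R$ and $\eta/D$. Hence $F$ is $L$-smooth. It is $\mu$-strongly concave in $y$, and $\alpha\le1/2$. Define
\[
G(w,y,z):=F(w,y)+4L\|w-z\|^2,\qquad d(y,z):=\min_{w\in\W}G(w,y,z),\qquad \Phi(z):=\max_{y\in\Y}d(y,z).
\]
The function $G$ is $7L$-strongly convex in $w$. Our potential is
\[
V_t:=\max_{u\in\Y}\Bigl\{2d(u,z_t)+\frac\mu2\|u-v_t\|^2\Bigr\}-U_t,\qquad
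U_t:=\min_{w\in\W}\bigl\{G(w,y_t,z_t)-L\|w-w_t\|^2\bigr\}.
\]
Since $U_t\le d(y_t,z_t)\le\Phi(z_t)$, we have $V_t\ge\Phi(z_t)$. The minimax theorem gives $\Phi(z)=\min_w\max_yG(w,y,z)$. Choosing $y\in\Y(x)$ in the inner maximum yields
\begin{equation}\label{eq:Vlow}
V_t\ge\Phi(z_t)\ge f_{\min}-\eta D/2\ge f_{\min}-1 .
\end{equation}
This bound does not depend on $R$.

\begin{lemma}\label{lem:step}
For every $t$, $\ V_{t+1}\le(1-\alpha)V_t+\alpha\Phi(z_{t+1})-2L\beta_tS_t$.
\end{lemma}

\begin{proof}
Omit the index $t$ on the iterates and mark the index $t+1$ by a plus sign. Let $u$ and $w'$ attain the maximum in $V_{t+1}$ and the minimum in $U_{t+1}$. Let $w''$ minimize $G(\cdot,u,z)$ on $\W$, and put $\ell(\cdot):=G(w^+,\bar y,z)+\ip{g}{\cdot-\bar y}$.

\emph{Descent step.} The projection defining $w^+$ gives $\ip{\nabla_wF(w,\bar y)+8L(w^+-z)}{w'-w^+}\ge0$. Therefore
\[
\ip{\nabla_wG(w^+,\bar y,z)}{w'-w^+}\ge-L\|w^+-w\|\,\|w'-w^+\|\ge-\tfrac L4\|w^+-w\|^2-L\|w'-w^+\|^2 .
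\]
Expanding $F$ at $(w^+,\bar y)$ and using $L$-smoothness, we obtain
\begin{equation}\label{eq:s1}
G(w',y^+,z)\ge\ell(y^+)-\tfrac L2\|y^+-\bar y\|^2-\tfrac L4\|w^+-w\|^2+\tfrac{5L}2\|w'-w^+\|^2 .
\end{equation}

\emph{Ascent step.} Put $\bar v=(1-\alpha)v+\alpha\bar y$, so that $\bar y=(1-\alpha)y+\alpha\bar v$. On $\Y$, the point $y^+$ maximizes $\ell-L\|\cdot-\bar y\|^2$ and $v^+$ maximizes $\alpha\ell-\frac\mu2\|\cdot-\bar v\|^2$. Compare $y^+$ with $(1-\alpha)y+\alpha v^+$, use $L\alpha^2\le\mu/2$, and then compare $v^+$ with $u$:
\begin{align*}
\ell(y^+)-L\|y^+-\bar y\|^2
&\ge(1-\alpha)\ell(y)+\alpha\ell(v^+)-\tfrac\mu2\|v^+-\bar v\|^2\\
&\ge(1-\alpha)\ell(y)+\alpha\ell(u)-\tfrac\mu2\|u-\bar v\|^2+\tfrac\mu2\|u-v^+\|^2\\
&\ge(1-\alpha)\bigl[G(w^+,y,z)-\tfrac\mu2\|u-v\|^2\bigr]+\alpha G(w^+,u,z)+\tfrac\mu2\|u-v^+\|^2 .
\end{align*}
The last line uses convexity of $\|u-\cdot\|^2$ and strong concavity of $G(w^+,\cdot,z)$. The definitions of $U_t$, $V_t$ and $w''$ give
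\begin{align*}
G(w^+,y,z)-\tfrac\mu2\|u-v\|^2&\ge2d(u,z)-V_t+L\|w^+-w\|^2,\\
G(w^+,u,z)&\ge d(u,z)+\tfrac{7L}2\|w''-w^+\|^2 .
\end{align*}
Inserting these estimates into \eqref{eq:s1} and using $\alpha\le1/2$, we find
\begin{equation}\label{eq:s2}
G(w',y^+,z)-L\|w'-w^+\|^2-\tfrac\mu2\|u-v^+\|^2\ge(2-\alpha)d(u,z)-(1-\alpha)V_t+\mathcal D,
\end{equation}
where
\[
\mathcal D:=\tfrac L4\|w^+-w\|^2+\tfrac L2\|y^+-\bar y\|^2+\tfrac{3L}2\|w'-w^+\|^2+\tfrac{7\alpha L}2\|w''-w^+\|^2 .
\]

\emph{Center step.} Put $\delta=w^+-z$ and
\[
\chi(a):=4L\bigl(\|a-z^+\|^2-\|a-z\|^2\bigr)=-4L\beta_t(2-\beta_t)\|\delta\|^2-8L\beta_t\ip{a-w^+}{\delta}.
\]
Then $G(w',y^+,z^+)=G(w',y^+,z)+\chi(w')$ and
\[
2d(u,z^+)\le\alpha\Phi(z^+)+(2-\alpha)\bigl(d(u,z)+\chi(w'')\bigr).
\]
With \eqref{eq:s2}, this yields
\[
V_{t+1}\le(1-\alpha)V_t+\alpha\Phi(z^+)-\mathcal D+(2-\alpha)\chi(w'')-\chi(w').
\]
Since $4(1-\alpha)(2-\beta_t)\ge7/2$, Young's inequality gives
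\begin{align*}
(2-\alpha)\chi(w'')-\chi(w')&\le L\beta_t\bigl(-\tfrac72\|\delta\|^2+16\|w''-w^+\|\|\delta\|+8\|w'-w^+\|\|\delta\|\bigr)\\
&\le L\beta_t\bigl(-2\|\delta\|^2+64\|w''-w^+\|^2+32\|w'-w^+\|^2\bigr).
\end{align*}
As $\beta_t\le\alpha/32$, the two positive terms are absorbed by the last two terms of $\mathcal D$. The first two terms of $\mathcal D$, together with $2L\beta_t\|\delta\|^2$, are at least $2L\beta_tS_t$.
\end{proof}

\begin{lemma}\label{lem:solver}
The point $(w,y)=(w_{j+1},y_{j+1})$ and the vector $n$ in \eqref{eq:tau} satisfy
\[
\|\nabla_wF(w,y)+n\|\le\eta,\qquad\dist\bigl(\nabla_yF(w,y),N_\Y(y)\bigr)\le\eta,\qquad F(w,y)\le f_{\max}+2 .
\]
\end{lemma}

\begin{proof}
Since $w_0=z_0=(x_0,0)$, we have $\Phi(z_0)\le f_{\max}$ and $U_0\ge\min F\ge f_{\min}-RC_c-\eta D/2$. Hence
\[
V_0-\Phi(z_0)\le\Phi(z_0)+\mu D^2/2-U_0\le\Delta+RC_c+LD^2 .
\]
For $t<T_0$ the center is $z_0$, and Lemma~\ref{lem:step} contracts $V_t-\Phi(z_0)$ by the factor $1-\alpha$. Thus $V_{T_0}\le f_{\max}+1$.

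For $t\ge T_0$, Lemma~\ref{lem:step} and $\Phi(z_{t+1})\le V_{t+1}$ give $V_{t+1}\le V_t-2L\beta S_t$. Summing and using \eqref{eq:Vlow}, we get $S_j\le(\Delta+2)/(2L\beta T_1)$. So $9L\sqrt{S_j}\le\eta$.

The vector $\nabla_wG(w,y,z_j)+n=\nabla_wF(w,y)-\nabla_wF(w_j,\bar y_j)$ has norm at most $L\sqrt{S_j}$. Since $8L\|w-z_j\|\le8L\sqrt{S_j}$, the first claim follows. By strong convexity, the same bound gives
\[
F(w,y)\le G(w,y,z_j)\le d(y,z_j)+LS_j/14\le V_j+1\le f_{\max}+2 .
\]
Finally, $g_j+2L(\bar y_j-y)\in N_\Y(y)$ lies within $3L\sqrt{S_j}$ of $\nabla_yF(w,y)$.
\end{proof}

We will use the following form of weak duality. For any triple in $\X\times\Y\times\mathbb R^p_+$, concavity shows that $y$ maximizes $f(x,\cdot)-\ip{\lambda}{c(x,\cdot)}$ on $\Y$ up to the error $D\cR_y$. Comparison with a solution of the inner problem gives
\begin{equation}\label{eq:weak}
f(x,y)-\ip{\lambda}{c(x,y)}\ge\phi(x)-D\cR_y .
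\end{equation}

\begin{theorem}[KKT guarantee]\label{thm:kkt}
For every $R\ge1$, we have $\tau\ge0$, and the output $(x,y,\lambda)$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:res}
\cR_x\le\eta,\quad\cR_y\le2\eta,\quad\cR^-_{\rm comp}\le\eta,\quad\cR_c\le\tau/R+2\eta,\quad\cR_{\rm comp}\le\tau+2\eta .
\end{equation}
In particular, it is an $\eps$-KKT point if $\tau\le\eps/2$. If $\tau>0$, then $\|\lambda\|=R$ and
\begin{gather}
R\,\cR_c\le\tau+2\eta,\qquad \tau\le\ip{\lambda}{c(x,y)}+\eta\le f(x,y)-\phi(x)+\eps/4,\label{eq:active}\\
\log(1+R)\le24D(\Delta+3)/\eps .\label{eq:level}
\end{gather}
\end{theorem}

\begin{proof}
The bounds on $\cR_x$ and $\cR_y$ follow from Lemma~\ref{lem:solver}, because the last term of \eqref{eq:F} has a gradient of norm at most $\eta$.

Let $\zeta=\lambda/R$. The cone $N_{\mathcal Z}(\zeta)$ is the sum of the normal cones of the ball and the orthant. Hence $n^\zeta=\tau\zeta-\pi$, where $\pi\ge0$, $\pi_i\zeta_i=0$, $\tau\ge0$, and $\tau=0$ unless $\|\zeta\|=1$. Taking the inner product with $\zeta$ confirms that this is the $\tau$ of \eqref{eq:tau}. The $\zeta$-block of Lemma~\ref{lem:solver} reads
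\begin{equation}\label{eq:zeta}
Rc(x,y)=(\tau+\tau_0)\zeta-\pi+e,\qquad\tau_0:=\frac{\eta R}{1+R\|\zeta\|^2},\qquad\|e\|\le\eta .
\end{equation}
It follows that $R\,\cR_c\le\tau+\tau_0+\eta$ and $\lambda_ic_i=(\tau+\tau_0)\zeta_i^2+\zeta_ie_i$. Since $\tau_0\le\eta R$ and $\tau_0\|\zeta\|^2\le\eta$, we obtain \eqref{eq:res}.

If $\tau>0$, then $\|\zeta\|=1$ and $\tau_0\le\eta$. The same two relations, with \eqref{eq:weak} and $3\eta D=\eps/4$, give \eqref{eq:active}. Lemma~\ref{lem:solver} and \eqref{eq:weak} also give
\[
f_{\max}+2\ge F(w,y)\ge f_{\min}-\tfrac52\eta D+\tfrac\eta2\log(1+R),
\]
which implies \eqref{eq:level}.
\end{proof}

Call the instance \emph{subanalytic} if $\X$, $\Y$, and the restrictions of $f,c,\nabla f,Jc$ to $\X\times\Y$ are globally subanalytic. This covers semialgebraic sets together with functions that are semialgebraic, or real analytic near $\X\times\Y$. We use three standard facts \cite{DM}. Globally subanalytic sets are closed under first-order definitions. A globally subanalytic family of nonempty sets has a globally subanalytic selection. A globally subanalytic function of $R\in[1,\infty)$ is, for large $R$, $C^1$ and monotone, and either zero or asymptotic to a nonzero multiple of a power of $R$. The next proof is a curve-selection argument of the kind used for asymptotic critical values \cite{KOS}.

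\begin{lemma}\label{lem:tame}
For a subanalytic instance there are $C,a>0$, independent of $\eps$ and $R$, such that $\tau\le CR^{-a}+\eta$.
\end{lemma}

\begin{proof}
Put $\cL_R(w,y)=f(x,y)-R\ip{\zeta}{c(x,y)}$. Let $\Sigma_R$ consist of the points of $\W\times\Y$ at which
\[
\dist(-\nabla_w\cL_R,N_\W(w))\le1,\qquad\dist(\nabla_y\cL_R,N_\Y(y))\le1 .
\]
By \eqref{eq:weak}, $\cL_R\ge f_{\min}-D$ on $\Sigma_R$. Hence
\[
\psi(R):=\sup\bigl(\{0\}\cup\{R\ip{\zeta}{c(x,y)}:(w,y)\in\Sigma_R\}\bigr)
\]
takes values in $[0,\Delta+D]$. It is globally subanalytic, so it has a limit at infinity.

Suppose the limit is $2b>0$. For large $R$, select a globally subanalytic curve $(w(R),y(R))\in\Sigma_R$ on which $R\ip{\zeta}{c}\ge b$. Its coordinates are bounded and eventually $C^1$ and monotone, so its tail has finite length. The velocity of a $C^1$ curve in a convex set is orthogonal to every normal vector at the current point. Therefore
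\[
\frac{d}{dR}\cL_R(w(R),y(R))\le\|\dot w(R)\|+\|\dot y(R)\|-\frac bR .
\]
Integration gives $\cL_R\to-\infty$ along the curve, a contradiction. So $\psi(R)\to0$, and thus $\psi(R)\le CR^{-a}$ on $[1,\infty)$ for some $C,a>0$.

If $\tau>0$, then $\tau_0\le\eta$ in \eqref{eq:zeta}, and Lemma~\ref{lem:solver} places the output in $\Sigma_R$. Now \eqref{eq:active} gives $\tau\le\psi(R)+\eta$.
\end{proof}

\subsection{Nonconvex--(Strongly) Concave Complexity}
It remains to choose the radius. The factor $(\sigma+\eps)^{-1/2}$ below equals $\eps^{-1/2}$ in the concave case and is bounded in the strongly concave case.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\eps\in(0,1]$, and run Algorithm~\ref{alg} from any point with a radius $R\ge R_*$, where $R_*$ is given below. The evaluation counts refer to $R=R_*$.
\begin{enumerate}[label=\textup{(\roman*)}]
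\item If \eqref{P} is $(\kappa,\theta)$-calm, take $R_*=\max\{1,(4\kappa)^{1/\theta}\eps^{1-1/\theta}\}$. The output is an $\eps$-KKT point, and the number of evaluations is
\[
\cO\bigl((\sigma+\eps)^{-1/2}\,\eps^{-1/2-3/(2\theta)}\bigr).
\]
\item With no further assumption, take $R_*=\exp(24D(\Delta+3)/\eps)$. The output is an $\eps$-KKT point, after $\exp(\cO(1/\eps))$ evaluations.
\item With no further assumption, take $R_*=2(\Delta+1)/\eps$. The output is a one-sided $\eps$-KKT point, after $\cO((\sigma+\eps)^{-1/2}\eps^{-7/2})$ evaluations.
\item For a subanalytic instance, take $R_*=\max\{1,(4C/\eps)^{1/a}\}$ with $C,a$ from Lemma~\ref{lem:tame}. The output is an $\eps$-KKT point, after polynomially many evaluations in $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:par}, $L=\cO(R)$ and $\alpha^{-1}=\cO(\sqrt{R/(\sigma+\eps)})$. A run therefore costs
\begin{equation}\label{eq:cost}
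2(T_0+T_1)=\cO\bigl(R^{3/2}(\sigma+\eps)^{-1/2}\eps^{-2}\bigr)
\end{equation}
evaluations, which gives all the counts.

(i) Suppose $\tau>\eps/2$. Then $2\eta\le\tau$, and \eqref{eq:active} with calmness gives $\tau/2<\kappa(2\tau/R)^\theta$. Hence $R^\theta<4\kappa(2\tau)^{\theta-1}\le4\kappa\eps^{\theta-1}$, contrary to $R\ge R_*$. So $\tau\le\eps/2$.

(ii) Inequality \eqref{eq:level} fails, so $\tau=0$.

(iii) By \eqref{eq:active}, $\tau\le\Delta+1$. Then \eqref{eq:res} gives $\cR_c\le\eps$, and it bounds the other three residuals directly.

(iv) Lemma~\ref{lem:tame} gives $\tau\le\eps/4+\eta\le\eps/2$.
\end{proof}

The constants $\kappa,\theta,C,a$ need not be known. Run the method with $R=1,2,4,\dots$ and stop when $\tau\le\eps/2$. The last radius is below $2R_*$, and the costs \eqref{eq:cost} sum geometrically. This restarted method attains the best of (i), (ii) and (iv) that applies.

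\section{Lower Complexity Bounds}\label{sec:lower}
A deterministic method knows $\X$, $\Y$, $\eps$ and the problem constants. It chooses each query, and its final triple, as an arbitrary function of the earlier evaluations.

We use the zero-chain and resisting-oracle technique of Carmon et al.\ \cite{CDHS}. The idea of lengthening a nonconvex chain by paths of alternating primal and dual coordinates appears in \cite{PZL,ZXS}, and such bilinear paths go back to \cite{OX}. Calmness creates an additional difficulty. The constraint must carry a function of very large curvature, but this function may contribute only $\cO(\eps)$ to the Lagrangian at an approximate KKT point. We therefore split the chain into $K\asymp1/\eps$ blocks, each of amplitude $\cO(\eps)$. A unit-ball variable $s$ activates one block at a time, and a planar factor of $\Y$ forces the multiplier to be large. The notation of this section is independent of the iterates of Algorithm~\ref{alg}.

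\subsection{The Hard Instance}
Fix $\sigma\in[0,1]$ and put $r=10^4$, $B=100r^2$ and $K=\lfloor1/(r\eps)\rfloor$. Let an integer $M$ and a real number $H$ satisfy
\begin{equation}\label{eq:cond}
M\ge4K,\qquad B\log M\le K/8,\qquad B\le H\le\min\{K/8,\sqrt M\}.
\end{equation}
Set $N=\bigl\lfloor\frac12\sqrt{M/\max\{1,K\sigma\}}\bigr\rfloor\ge1$ and $\rho=2N/\sqrt M$. Then
\[
K\eps\le1/r,\qquad \max\{\eps,2/\sqrt M\}\le\rho\le1,\qquad K\sigma\rho^2\le1 .
\]
Let $n_*=K(M(2N+1)+1)$, and let $\mathbb B_\varrho$ be the centered ball of radius $\varrho$ in $\mathbb R^{2n_*}$. The variables are
\[
x=(s,\xi)\in\X:=\mathbb B_1\times\mathbb B_r,\qquad y=(v,t,u)\in\Y:=\mathbb B_\rho\times\mathcal T,
\]
where
\[
\mathcal T:=\Bigl\{(t,u):\frac HM\le u\le4r\rho,\ 0\le t\le\omega(u)\Bigr\},\qquad
\omega(u):=\frac BK\log\frac{Mu}H+\frac HK\Bigl(1-\frac H{Mu}\Bigr).
\]
The function $\omega$ is concave and increasing, with $\omega(H/M)=0$. By \eqref{eq:cond}, $t\le1/4$ on $\mathcal T$.

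For $0\le k<K$ and $1\le i\le M$, \emph{link} $(k,i)$ consists of $N+1$ coordinates of $\xi$, the first and last of which are named $a_{k,i}$ and $b_{k,i}$, and $N$ coordinates of $v$. Different links are disjoint. Each is ordered as
\[
a_{k,i},\ v_{k,i,1},\ \xi_{k,i,1},\ v_{k,i,2},\ \dots,\ \xi_{k,i,N-1},\ v_{k,i,N},\ b_{k,i}.
\]
The \emph{chain} lists, for $k=0,\dots,K-1$, the links $(k,1),\dots,(k,M)$ followed by $s_{k+1}$. It has $n_*$ coordinates and ends with $s_K$.

With $\xi_{k,i,0}:=a_{k,i}/\sqrt N$ and $\xi_{k,i,N}:=b_{k,i}/\sqrt N$, define
\[
(A\xi)_{k,i,j}:=\xi_{k,i,j-1}-\xi_{k,i,j}\qquad(1\le j\le N),
\]
and let the other entries of $A\xi$ be zero. Then $\|A\|\le2$. The function $q(b,a):=\frac1{16}[1-b^2]_+^2\arctan(16a)$ has a Lipschitz gradient and satisfies
\begin{equation}\label{eq:q}
\begin{gathered}
|q|\le\tfrac1{10},\qquad|\partial_bq|\le\tfrac14,\qquad0\le\partial_aq\le1,\qquad|a\,\partial_aq|\le\tfrac1{32},\\
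\partial_bq(0,a)=0,\qquad\partial_aq(0,0)=1,\qquad\nabla q(b,a)=0\ \text{ if }|b|\ge1 .
\end{gathered}
\end{equation}
For $0\le k<K$, write $a_{k,M+1}:=s_{k+1}$ and define
\[
\ell_k:=\sum_{i=1}^M(b_{k,i}-a_{k,i}),\qquad
g_k:=\ell_k-s_{k+1}+\frac1M\sum_{i=1}^M\bigl[q(Mb_{k,i},Ma_{k,i+1})-\arctan(Mb_{k,i})\bigr].
\]
Set $g_K=\ell_K=0$. The weights $\gamma_k:=[s_k]_+^2$ for $1\le k\le K$ and $\gamma_0:=1-\sum_{k=1}^K\gamma_k$ form a probability vector. The instance is
\begin{equation}\label{eq:inst}
\begin{gathered}
f:=-\frac{70}K\sum_{k=1}^Kk\gamma_k+t-\frac\sigma2\|y\|^2,\qquad c:=u-\frac{2H+P}M,\\
P:=\sum_{k=0}^K\gamma_kg_k+M\ip{v}{A\xi}.
\end{gathered}
\end{equation}

Put $E:=N\sqrt M\|A\xi\|$, so that $E\le Mr\rho$. Since $\ell_k=-\sqrt N\sum_{i,j}(A\xi)_{k,i,j}$, the Cauchy--Schwarz inequality and \eqref{eq:q} give
\begin{equation}\label{eq:basic}
|\ell_k|\le E,\qquad\max_{v\in\mathbb B_\rho}M\ip{v}{A\xi}=2E,\qquad|g_k-\ell_k|\le3,\qquad|\ip{\nabla_\xi g_k}{\xi}-\ell_k|\le1 .
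\end{equation}
Using $2H+3\le3\sqrt M$, we deduce
\begin{equation}\label{eq:Pbd}
|P|\le3+3E,\qquad\max_{v\in\mathbb B_\rho}P\ge-3,\qquad(2H+P)/M\le(3r+2)\rho .
\end{equation}

\begin{lemma}\label{lem:valid}
The instance \eqref{eq:inst} satisfies Assumption~\ref{ass} with the given $\sigma$ and with all other constants absolute. If $H=B$, it is $(8BM^\theta/(K\theta),\theta)$-calm for every $\theta\in(0,1]$.
\end{lemma}

\begin{proof}
Conditions (A1) and (A2) are immediate, and $c$ is affine in $y$. Put $G_k=g_k/M$. We have $|G_k|\le r+3$. Also $\|\nabla G_k\|\le4$, because $g_k$ has at most $2M+1$ nonzero partial derivatives, each of size at most $2$. The nonlinear part of $G_k$ is a sum, over disjoint pairs of coordinates, of the terms $M^{-2}[q(Mb,Ma)-\arctan(Mb)]$. So $\nabla G_k$ is Lipschitz with an absolute constant. Now
\[
\nabla\sum_k\gamma_kG_k=\sum_k\gamma_k\nabla G_k+\sum_{k\ge1}2[s_k]_+(G_k-G_0)\nabla s_k .
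\]
This is bounded and Lipschitz with absolute constants, since the vectors $\nabla s_k$ are orthonormal, $\|s\|\le1$, and $\sum_k|\gamma_k(s)-\gamma_k(s')|\le4\|s-s'\|$. Together with $\|A\|\le2$, this proves (A3).

Fix $x$, let $\hat v$ maximize $P$ on $\mathbb B_\rho$, and put $Q=(2H+\max_vP)/M$. By \eqref{eq:Pbd}, $3H/(2M)\le Q\le4r\rho$. So $\hat y:=(\hat v,\omega(2Q/3),2Q/3)$ lies in $\Y$, and $c(x,\hat y)=-Q/3$. This proves (A4).

Let $H=B$, and let $y=(v,t,u)\in\Y$ have $c(x,y)=zQ$ with $z>0$. Then $u\le(1+z)Q$. The function $t-\sigma t^2/2$ is increasing and $1$-Lipschitz on $[0,1/4]$, and $u\omega'(u)\le2B/K$ for $u\ge H/M$. Hence
\[
f(x,y)-f(x,\hat y)\le\frac{2B}K\log\frac{3(1+z)}2+\frac{1+16r^2}{2K}\le\frac{2B}K\bigl(1+\log(1+z)\bigr).
\]
The point $(1-\vartheta)y+\vartheta\hat y$ is feasible for $\vartheta=3z/(1+3z)$, and $\vartheta\le\min\{1,3\log(1+z)\}$. By concavity,
\[
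f(x,y)-\phi(x)\le\vartheta\bigl(f(x,y)-f(x,\hat y)\bigr)\le\frac{8B}K\log(1+z)\le\frac{8B}{K\theta}z^\theta .
\]
Finally, $z\le Mc(x,y)$.
\end{proof}

The next lemma shows that every approximate KKT point lies at the end of the chain.

\begin{lemma}\label{lem:barrier}
Let $(x,y,\lambda)$ be an $\eps$-KKT point of \eqref{eq:inst}. Then $s_K\ne0$. If $M\eps\le H$, the same holds for one-sided $\eps$-KKT points.
\end{lemma}

\begin{proof}
Put $\nu=K\lambda/M$ and $\hat u=Mu/H\ge1$. The scaled Lagrangian is
\[
K(f-\lambda c)=-70\sum_kk\gamma_k+\nu(2H+P)+Kt-K\lambda u-\frac{K\sigma}2\|y\|^2 .
\]
Its stationarity residual in each block of variables is at most $K\eps\le1/r$.

\emph{Step 1: a bound on $\nu P$.}
Test stationarity in $v$ against the direction $\hat v-v$, where $\hat v$ maximizes $\ip{\cdot}{A\xi}$ on $\mathbb B_\rho$. This gives
\[
\nu\bigl(2E-M\ip{v}{A\xi}\bigr)\le2\rho/r+2K\sigma\rho^2\le4 .
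\]
Stationarity in $\xi$ gives $\|\nu\nabla_\xi P+\tau_1\xi\|\le1/r$, where $\tau_1\ge0$ vanishes unless $\|\xi\|=r$. By \eqref{eq:basic}, $\ip{\nabla_\xi P}{\xi}\ge M\ip{v}{A\xi}-E-1$. Taking the inner product with $\xi$ thus yields $1\ge\nu E-\nu-4+\tau_1r^2$. With \eqref{eq:Pbd},
\begin{equation}\label{eq:rad}
\nu E+\tau_1r^2\le5+\nu,\qquad\nu|P|\le15+6\nu .
\end{equation}

\emph{Step 2: the size of the multiplier.}
Under either criterion, $-1\le K\lambda c\le1+\nu H$. In the one-sided case the upper bound comes from $K\lambda c\le\nu M\eps\le\nu H$. Since $K\lambda c=\nu H(\hat u-2)-\nu P$, we get
\begin{equation}\label{eq:two}
\nu H(2-\hat u)\le16+6\nu,\qquad\nu H(\hat u-3)\le16+6\nu .
\end{equation}
By \eqref{eq:Pbd} and $c\le\eps\le\rho$, we have $u<4r\rho$. Near $(t,u)$, the set $\mathcal T$ is therefore described by $0\le t\le\omega(u)$. Stationarity in $(t,u)$ provides $\tau_2,\tau_3\ge0$ with $\tau_2(\omega(u)-t)=\tau_3t=0$ and
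\[
|1-\sigma t-\tau_2+\tau_3|\le\eps,\qquad|\lambda+\sigma u-\tau_2\omega'(u)|\le\eps .
\]
The first inequality gives $\tau_2\ge1/2$, so $t=\omega(u)$. It also gives $\tau_2\le2$ unless $t=0$, in which case $\hat u=1$. Multiplying the second by $Ku$ gives
\[
\bigl|\nu H\hat u-\tau_2(B+H/\hat u)\bigr|\le K\eps u+K\sigma u^2\le4+16r^2\le B/6 .
\]
Consequently,
\begin{equation}\label{eq:nuH}
\frac B3+\frac H{2\hat u}\le\nu H\hat u\le\nu H+5H .
\end{equation}
The upper bound and the first part of \eqref{eq:two} give $\nu(H-6)\le5H+16$, so $\nu\le6$. If $\hat u\ge4$, the second part of \eqref{eq:two} would give $\nu H\hat u\le4\cdot52<B/3$, contradicting \eqref{eq:nuH}. So $\hat u<4$, and \eqref{eq:nuH} gives $\nu\ge1/(2\hat u^2)$. With \eqref{eq:basic} and \eqref{eq:rad}, we conclude that
\begin{equation}\label{eq:nu}
\tfrac1{32}\le\nu\le6,\qquad\nu|g_k|\le29\ \text{ for all }k,\qquad\nu\|\nabla_\xi P\|\le12/r .
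\end{equation}

\emph{Step 3: one block carries most of the weight.}
Let $e$ be the stationarity residual in $s$, formed with a normal vector $2\tau_4s$. Here $\|e\|\le1/r$, and $\tau_4\ge0$ vanishes unless $\|s\|=1$. Put
\[
d_k:=-70k+\nu(g_k-g_0)+\tau_4\qquad(0\le k\le K).
\]
Let $\pi_k:=\nu\gamma_{k-1}\bigl(1-\partial_aq(Mb_{k-1,M},Ms_k)\bigr)$ for $1\le k\le K$, and $\pi_k:=0$ for $k>K$. Then $\|\pi\|\le6$, and differentiation gives
\begin{equation}\label{eq:s}
e_k+\pi_k=\begin{cases}2s_kd_k&\text{if }k\le K\text{ and }s_k>0,\\ 2\tau_4s_k&\text{otherwise.}\end{cases}
\end{equation}
The squares of the entries of the second kind sum to $4\tau_4^2\gamma_0=4\gamma_0d_0^2$. Hence
\[
\sum_{k=0}^K\gamma_kd_k^2=\tfrac14\|e+\pi\|^2\le\tfrac{49}4 .
\]
The indices with $|d_k|\ge6$ thus have total weight below $1/2$. By \eqref{eq:nu}, $d_k-d_{k+1}\ge12$ for all $k<K$, so at most one index has $|d_k|<6$. There is therefore an index $k$ with $\gamma_k>1/2$ and $|d_k|<6$.

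\emph{Step 4: this index is $K$.}
Suppose $k<K$. Then $d_{k+1}<0$, and \eqref{eq:s} gives $e_{k+1}\le-\pi_{k+1}$. If $|Mb_{k,M}|\ge1$, then $\pi_{k+1}=\nu\gamma_k\ge1/64$, contradicting $\|e\|\le1/r$.

So there is a smallest $i$ with $|Mb_{k,i}|<1$. Let $h$ be the direction in $\xi$ with entries $1$ at $a_{k,i}$ and $b_{k,i}$, entries $1/\sqrt N$ at $\xi_{k,i,1},\dots,\xi_{k,i,N-1}$, and zeros elsewhere. Then $Ah=0$, $\|h\|\le\sqrt3$, and $\ell_k$ is constant along $h$. If $i>1$, the term $q(Mb_{k,i-1},Ma_{k,i})$ has zero gradient, by the minimality of $i$. Therefore
\[
\ip{\nabla_\xi P}{h}=\gamma_k\Bigl(\partial_bq(Mb_{k,i},Ma_{k,i+1})-\frac1{1+M^2b_{k,i}^2}\Bigr)\le-\frac18 .
\]
This gives $\nu\|\nabla_\xi P\|\ge1/(256\sqrt3)>12/r$, contradicting \eqref{eq:nu}. Hence $k=K$ and $[s_K]_+^2>1/2$.
\end{proof}

\subsection{Optimality of the Complexity Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
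There are absolute values of $D,\Delta,L_f,C_c,J_c,L_{Jc}$ for which the following holds. Let $\sigma\in[0,1]$ and $\theta\in(0,1]$, and let $\eps$ be sufficiently small, depending only on $\theta$. Consider instances of arbitrary dimension that satisfy Assumption~\ref{ass} and have one constraint, affine in $y$. In the worst case, every deterministic method needs
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega\bigl((\sigma+\eps)^{-1/2}\eps^{-1/2-3/(2\theta)}\bigr)$ evaluations to find an $\eps$-KKT point of a $(64B/\theta,\theta)$-calm instance;
\item $\exp(\Omega(1/\eps))$ evaluations to find an $\eps$-KKT point of a general instance;
\item $\Omega\bigl((\sigma+\eps)^{-1/2}\eps^{-7/2}\bigr)$ evaluations to find a one-sided $\eps$-KKT point of a general instance.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check the zero-chain property: if the chain coordinates numbered $j,\dots,n_*$ vanish, then so do the partial derivatives of $P$ and of $\sum_kk\gamma_k$ in the coordinates $j+1,\dots,n_*$. Take such a coordinate. It vanishes, together with its neighbors in the chain.
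\begin{itemize}
\item The derivative of $\ip{v}{A\xi}$ is a linear combination of the neighbors, so it is zero.
\item The derivatives of the weights in $s_k$ vanish at $s_k=0$.
\item For $a_{k,1}$ with $k\ge1$, the remaining term is $-\gamma_k$, which is zero because $s_k=0$.
\item For $a_{k,i}$ with $2\le i\le M+1$, including $s_{k+1}$, it is $\gamma_k(-1+\partial_aq(0,0))=0$.
\item For $b_{k,i}$, it is $\gamma_k(1+\partial_bq(0,0)-1)=0$.
\end{itemize}

Orthogonal changes of the variables $s$, $\xi$ and $v$ preserve $\X$, $\Y$, the problem constants, calmness and the residuals. We choose them adaptively. At query $j$, define chain coordinate $j$ as the inner product with a unit vector $o_j$ in the space of the corresponding variable. Choose $o_j$ orthogonal to the earlier vectors $o_l$ in that space and to the corresponding components of queries $1,\dots,j$. These are fewer than $2n_*$ linear conditions. Later vectors are chosen by the same rule, so the coordinates $j,\dots,n_*$ vanish at query $j$. By the zero-chain property and the invariance of $\|y\|^2$, the answer to this query is determined by $o_1,\dots,o_j$.

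If the method stops after fewer than $n_*$ queries, use its output in place of all remaining queries, and complete the chosen vectors to orthonormal bases. The resulting instance is consistent with every answer, and $s_K=0$ at the output. By Lemma~\ref{lem:barrier}, the method fails. It therefore needs at least
\begin{equation}\label{eq:count}
n_*\ge2KMN\ge\frac{KM^{3/2}}{2\sqrt{\max\{1,K\sigma\}}}
=\Omega\bigl((\sigma+\eps)^{-1/2}\eps^{-1/2}M^{3/2}\bigr)
\end{equation}
evaluations. It remains to choose the parameters.

For (i), take $H=B$ and $M=4\lceil K^{1/\theta}\rceil$. Then $M^\theta\le8K$, so Lemma~\ref{lem:valid} gives the stated calmness. For (ii), take $H=B$ and $M=\lfloor e^{K/(8B)}\rfloor$. For (iii), take $H=K/8$ and $M=K^2$, so that $M\eps\le K/r\le H$. In each case \eqref{eq:cond} holds for small $\eps$, and \eqref{eq:count} gives the claim.
\end{proof}

\section{Conclusions}\label{sec:end}
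Theorems~\ref{thm:upper} and~\ref{thm:lower} determine how the cost of an $\eps$-KKT point of \eqref{P} depends on $\eps$ when no constraint qualification is assumed. The bounds match up to constant factors for every order of calmness and for the one-sided criterion. For merely feasible problems they match up to a constant in the exponent. Under the hypotheses of \cite{ALDER}, the exponents $7/2$ and $4$ drop to $2$ and $5/2$. The original exponents turn out to be optimal for the larger class of problems that are calm of order $1/2$.

The lower bounds concern deterministic methods, in a dimension that grows with $1/\eps$. They are proved for the calm class, and they do not settle whether the stronger distance error bound of Lemma~\ref{lem:calm}(b) permits faster rates. The exponent for subanalytic data is not explicit. We have not optimized the numerical constants or tested the method experimentally.

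\begin{thebibliography}{99}\small
\bibitem{AMS} R. Andreani, J. M. Mart\'inez and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, \emph{SIAM J. Optim.} 20 (2010).
\bibitem{Burke} J. V. Burke, Calmness and exact penalization, \emph{SIAM J. Control Optim.} 29 (1991).
\bibitem{CZZZ} Q. Cao, S. Zeng, J. Zhang and Y. Zhou, A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints, arXiv:2605.01246.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).
\bibitem{HTWX} X. Hu, K.-C. Toh, S. Wang and N. Xiao, A minimization approach for minimax optimization with coupled constraints, arXiv:2408.17213.
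\bibitem{KOS} K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, \emph{J. Differential Geom.} 56 (2000).
\bibitem{LNPZ} J. Li, M. Nagarajan, S. Pan and N. Zhang, Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization, arXiv:2602.14185.
\bibitem{LDHC} L. Li, K. Deng, J. Hu and C. Cui, Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization, arXiv:2611.40934.
\bibitem{LM1} Z. Lu and S. Mei, A first-order augmented Lagrangian method for constrained minimax optimization, arXiv:2301.02060.
\bibitem{LM2} Z. Lu and S. Mei, A first-order method for nonconvex-strongly-concave constrained minimax optimization, 2026.
\bibitem{Nes} Y. Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.
\bibitem{OX} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021).
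\bibitem{PZL} S. Pan, T. Zheng and J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235.
\bibitem{THZ} I. Tsaknakis, M. Hong and S. Zhang, Minimax problems with coupled linear constraints: computational complexity, duality and solution methods, arXiv:2110.11210.
\bibitem{ALDER} H. Zhang, M. Zhang, Z. Xu and Y.-H. Dai, ALDER: a single-loop augmented-Lagrangian damped extragradient method for nonconvex--concave minimax problems with nonlinear coupled constraints, arXiv:2611.00691.
\bibitem{ZXSL} J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo, A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems, \emph{NeurIPS}, 2020.
\bibitem{ZXS} M. Zhang, Z. Xu and A. M.-C. So, A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization, arXiv:2609.17973.
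\end{thebibliography}
\end{document}
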